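# Can Any Small-Memory Algorithm Outperform Greedy Learning of Relevant Features?

Claude

*Autonomous unpublished manuscript*

## — A Characterization by Fourier Depth —

**Abstract**

The greedy set cover heuristic searches for the relevant variables of a Boolean concept by inspecting the sample one attribute at a time. We ask whether any algorithm with this kind of access and $o(n)$ bits of memory can handle more concepts, given unlimited computation and arbitrarily many examples. The answer depends on one parameter of the Fourier spectrum, its *depth*, which is finite exactly for merged staircases. If the $n$ attributes are scanned sequentially, the number of passes required equals the depth. With random access this hierarchy collapses: every concept of finite depth can be learned with $n+o(n)$ attribute reads. For every concept of infinite depth, no algorithm with $O(n)$ reads has vanishing error.

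**Keywords:** relevant features, Fourier spectrum, streaming algorithms, time-space tradeoffs

## 1 Introduction

When a greedy heuristic fails, the cause may be its selection rule, or it may be the limited way in which it looks at its input. In the first case one should search for a better rule. In the second case no rule will help.

We study this alternative for relevant feature selection. An unknown concept $f:\{0,1\}^n\to\{0,1\}$ depends on a fixed number $d$ of variables, which are to be found from $m$ uniformly distributed examples. The algorithm GREEDY [4] repeatedly selects the attribute that separates the most pairs of differently labeled examples not separated so far. Akutsu, Miyano, and Kuhara [3] and Fukagawa and Akutsu [10] gave sufficient conditions for its success. Arpe and Reischuk [5] showed that its behaviour is determined by the Fourier support of $f$, and introduced *Fourier-accessibility* to describe it. After a small correction (see Section 2), their condition is the *merged-staircase property*.

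Abbe, Boix-Adserà, and Misiakiewicz [1] introduced this property and proved it necessary and nearly sufficient for two-layer networks trained in the mean-field regime. Tan, Klusowski, and Balasubramanian [18] did the same for greedy regression trees. Each of these results concerns a prescribed type of algorithm.

We keep only the access pattern of GREEDY. It reads one column of the sample at a time, makes $d$ passes over the columns, and remembers $O(\log n)$ bits when $m=O(\log n)$. A *column learner* is any algorithm that reads one column at a time and has bounded memory between reads. Our question is which concepts such learners can handle with $o(n)$ bits. This memory bound is nearly the largest one of interest, since $O(n\log n)$ bits hold an entire sample that determines $f$ [4].

Call $x_i$ *visible* from a set $R$ of variables if $\hat f(I\cup\{i\})\ne0$ for some $I\subseteq R$. Start with the empty set and add all visible variables in each round. The *depth* of $f$ is the number of rounds needed to reach all relevant variables, or $\infty$ if the process gets stuck. We prove three results.

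1. With $o(n)$ bits of memory, $p$ sequential passes suffice if and only if the depth is at most $p$. Otherwise the worst-case success probability tends to zero. For each order of the relevant variables, we determine exactly which of them can be found.
2. With random access, every concept of finite depth can be learned with $n+n^{1-c}$ reads, $n^{1-c}$ bits, and error $n^{-c}$, where $c=c(d)>0$.
3. For every concept of infinite depth, the same bounds on memory and error force $\Omega(n\sqrt{\log n/\log\log n})$ reads. With $O(n)$ reads and $o(n)$ bits, the error stays bounded away from zero.

The lower bounds are unconditional and hold for every sample size. Hence GREEDY already learns every concept that any column learner with $O(n)$ reads and $o(n)$ bits learns with vanishing error.

Streams of features have been studied from the algorithmic side, for example in [17]. The memory lower bounds in [8, 11, 13] concern streams of *examples*, where more examples can make up for less memory. Our lower bound for passes uses the Hellinger distance, as Bar-Yossef et al. [6] do for set disjointness, and its hierarchy resembles the one for pointer chasing [15]. The second result uses Hellman's function inversion [12, 9] with Oechslin's rainbow chains [16]. McCauley [14] has previously applied function inversion to similarity search.

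The third result builds on the embedded rectangles of Ajtai [2] and of Beame, Saks, Sun, and Vee [7], who obtain a bound of the same order for element distinctness. Their rectangles have two sides. In our setting the hidden columns are uniform only individually, and any two of them may be correlated, so each needs a side of its own. We therefore prove a version with any number of sides.

Section 2 introduces depth, and Section 3 describes the model and two algorithms. Section 4 contains two lemmas on random access. The main theorems are proved in Section 5, and Section 6 discusses a consequence and open problems.

## 2 Preliminaries

Let $g:\{0,1\}^d\to\{0,1\}$ depend on all its variables. A *placement* is a tuple $J=(J_1,\dots,J_d)$ of distinct elements of $[n]$. It defines the concept $f(x)=g(x_{J_1},\dots,x_{J_d})$, with $\mathrm{rel}(f)=\{J_1,\dots,J_d\}$. Constants in asymptotic notation may depend on $d$.

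We view a sample of $m$ independent uniform examples as columns $X_1,\dots,X_n\in\Sigma=\{0,1\}^m$ together with a label column $y\in\Sigma$. We write $Z_a=X_{J_a}$ and $X_I=\bigoplus_{i\in I}X_i$. As usual, $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$ and $\hat g(I)=\mathbb E[g\chi_I]$.

**Fact 2.1 (Hoeffding bound).** The average of $\ell$ independent $\pm1$ variables exceeds its expectation by at least $\gamma$ with probability at most $e^{-\gamma^2\ell/2}$. The same holds for deviations downwards.

For nonempty $Y\subseteq\Sigma^B$, let $\mathrm{dens}(Y)=|Y|/|\Sigma|^{|B|}$ and $\psi_Y(j,z)=|\Sigma|\cdot\Pr_{w\in Y}[w_j=z]$.

**Fact 2.2.** Let $\Delta=|B|^{-1}\ln(1/\mathrm{dens}(Y))$. For $(j,z)$ uniform in $B\times\Sigma$,
$$\mathbb E\,\psi_Y=1,\qquad \mathbb E\big(\sqrt{\psi_Y}-1\big)^2\le\Delta,\qquad \mathbb E(1-\psi_Y)_+\le\sqrt{\Delta/2}.$$

Indeed, subadditivity of entropy gives $\mathbb E[\psi_Y\ln\psi_Y]\le\Delta$. The two inequalities are then the Hellinger and Pinsker bounds for relative entropy.

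**Definition 2.1 (Depth).** For $R\subseteq[d]$, an index $a\notin R$ is *visible from* $R$ if $\hat g(I\cup\{a\})\ne0$ for some $I\subseteq R$. Let $L_0=\emptyset$, and let $L_{p+1}$ consist of $L_p$ and all indices visible from $L_p$. Then $\mathrm{depth}(g)$ is the least $p$ with $L_p=[d]$, or $\infty$ if there is none.

Finite depth is equivalent to the merged-staircase property [1]: the Fourier support can be ordered so that each set contains at most one index not occurring earlier.

**Definition 2.2 (Sweep closure).** Let $a(t)\in[d]$ be congruent to $t$ modulo $d$, and let $R_0=\emptyset$. Put $R_t=R_{t-1}\cup\{a(t)\}$ if $a(t)$ is visible from $R_{t-1}$, and $R_t=R_{t-1}$ otherwise. The *$p$-sweep closure* is $\mathrm{sw}_p(g)=R_{pd}$.

By induction, $\mathrm{sw}_p(g)\supseteq L_p$. Equality holds for all $p$ if the variables are numbered in decreasing order of the round in which they enter the sets $L_p$, with those that never enter coming first.

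**Example 2.1.** Let $h\ge2$ be a power of two. Let $\log_2h$ address bits encode a number $u\in[h]$, and let $g=x_1\oplus\dots\oplus x_u$. The nonempty sets in the Fourier support are all sets $[u]\cup A$, where $u\in[h]$ and $A$ is a set of address bits. Thus $\mathrm{depth}(g)=h$. Parities of two or more variables have infinite depth.

**Example 2.2.** Fourier-accessibility [5] requires each relevant variable to be reached by a chain in the Fourier support that grows from $\emptyset$ one element at a time. This is strictly stronger than finite depth. For $g=\mathrm{Maj}(x_1,x_2,\mathrm{Maj}(x_3,x_4,x_1\oplus x_3\oplus x_5))$ and $z_i=(-1)^{x_i}$,
$$(-1)^g=\tfrac12(z_1+z_2)+\tfrac14(1-z_1z_2)(z_3+z_4+z_1z_3z_5-z_1z_4z_5).$$
The depth is 2. But the support contains neither $\{5\}$ nor any pair, so no chain reaches $x_5$.

The proof that GREEDY succeeds [5, Theorem 5.1] uses only that some variable is visible from every proper subset of the relevant ones. It therefore covers all functions of finite depth, including Example 2.2. Accordingly, the hypothesis of the negative result [5, Theorem 5.2] should read "infinite depth". Our proofs use neither theorem.

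The following observation underlies [5, Lemma 5.1].

**Lemma 2.1.** *If $a\notin R$ is not visible from $R$, then $Z_a$ is uniform on $\Sigma$ and independent of $(y,(Z_b)_{b\in R})$.*

*Proof.* The indicator of $x_R=v$ is a linear combination of the $\chi_I$ with $I\subseteq R$. Hence $\mathbb E[g\,\chi_{\{a\}}\mathbf 1_{x_R=v}]=0$. The same holds with $1$, and thus with $1-g$, in place of $g$. So $x_a$ is unbiased given $x_R$ and $g(x)$. The claim follows because the examples are independent. □

## 3 Column Learners and Two Algorithms

**Definition 3.1 (Column learner).** A *column learner with memory $S$* has at most $2^S$ states. It has free access to $y$, a random string, and a step counter. In each step it selects an index $i$, reads $X_i$, and changes its state by an arbitrary rule. After a prescribed number of reads it outputs a subset of $[n]$. It *succeeds* if this subset is $\mathrm{rel}(f)$. A *$p$-pass learner* reads $X_1,\dots,X_n$ in this order $p$ times.

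In our lower bounds the learner may know $g$. Our algorithms know only $d$.

Let $\gamma=2^{-d}$. For a bit string $w$, let $\mathrm{bias}(w)$ be the fraction of zeros minus the fraction of ones. Both algorithms maintain a set $R$, initially empty, together with its columns.

> **TEST**$(i)$: if $i\notin R$, $|R|<d$, and $|\mathrm{bias}(y\oplus X_I\oplus X_i)|\ge\gamma$ for some $I\subseteq R$, add $i$ to $R$.
>
> **SWEEP**: make $p$ passes, apply TEST to every column read, and output $R$.

The second algorithm replaces all passes but the first by lookups in a small index. Put
$$c=2^{-2d-5},\quad \ell=\lceil\tfrac12\log_2n\rceil,\quad b=2^\ell,\quad K=\lceil n^{2c}\rceil,\quad \Lambda=d+\lceil\log_2n\rceil .$$
The *key* $\kappa(v)$ of a position $v$ consists of the first $\ell$ bits of $X_v$. A string $z\in\{0,1\}^\ell$ is a *candidate for* $R$ if, for some $I\subseteq R$, the first $\ell$ bits $w$ of $y\oplus X_I$ satisfy $|\mathrm{bias}(z\oplus w)|\ge\gamma$.

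A *table* for an interval $B$ of $b$ positions is built as follows. Choose $h_1,\dots,h_K:\{0,1\}^\ell\to B$ independently from a pairwise independent family, such as the affine maps of $\mathrm{GF}(b)$. Choose $s=\lfloor b/(2K\Lambda)\rfloor$ independent uniform starting points in $B$. From each starting point $v_0$, compute the *chain* $v_t=h_t(\kappa(v_{t-1}))$, $t\in[K]$. Store only the functions and the pairs $(v_0,v_K)$.

> **LOOKUP**$(z)$: for each $t\in[K]$, start with $w_t=h_t(z)$ and compute $w_j=h_j(\kappa(w_{j-1}))$ for $t<j\le K$. Recompute every stored chain that ends in $w_K$. Each evaluation of $\kappa$ reads one column.
>
> **INDEX**
> 1. Cover $[n]$ by $\lceil n/b\rceil$ intervals of length $b$.
> 2. For each interval, read its keys, build $\lceil8\Lambda\ln n\rceil$ independent tables, and discard the keys.
> 3. Repeat $d$ times: run LOOKUP in every table on every candidate for the set $R$ held at the start of the round. Apply TEST to every column read.
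> 4. Output $R$. Stop early if another read would exceed the limit $n+n^{1-c}$.

## 4 Two Lemmas on Random Access

The first lemma shows that tables are useful and cheap to search. The second shows that every small program with linearly many reads is constant on large product sets.

**Lemma 4.1.** *Fix the keys of an interval $B$. Suppose that no key occurs more than $\Lambda$ times and that $b\ge2K\Lambda$. For a random table:*

*(a) For each $z$, LOOKUP$(z)$ makes at most $2K^2$ reads in expectation.*

*(b) For each $v\in B$, LOOKUP$(\kappa(v))$ reads column $v$ with probability at least $1/(8\Lambda)$.*

*Proof.* Every point of a chain is uniform in $B$. If two walks feed different keys into $h_t$, their next points are independent and uniform, so their next keys agree with probability at most $\Lambda/b$.

(a) Regard $z$ as the key at step $t-1$ of the walk started with $h_t(z)$. A given chain ends where this walk ends with probability at most $(K+1)\Lambda/b$. So for each $t$, the expected number of recomputed chains is at most $s(K+1)\Lambda/b\le1$. Each walk costs at most $K$ reads.

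(b) Let $H$ count the pairs of a chain and a step $t\in\{0,\dots,K-1\}$ with $v_t=v$. If $H\ge1$, the lookup reads $v$. The expectation of $H$ is $\omega=sK/b\in[\frac1{4\Lambda},\frac1{2\Lambda}]$.

Two pairs with different steps both hit $v$ with probability $b^{-2}$. Two distinct chains both hit $v$ at step $t$ with probability at most $b^{-2}+K\Lambda b^{-2}$, since for $t\ge1$ their previous keys agree with probability at most $K\Lambda/b$. Thus $\mathbb E[H(H-1)]\le(1+\Lambda)\omega^2$, and
$$\Pr[H\ge1]\ge\omega-\tfrac12(1+\Lambda)\omega^2\ge\omega/2\ge1/(8\Lambda).\qquad\square$$

A *$k$-box* in $\Sigma^n$ is a set $\{\sigma\}\times Y_1\times\dots\times Y_k$. Here $Y_a\subseteq\Sigma^{P_a}$ for pairwise disjoint sets $P_1,\dots,P_k\subseteq[n]$, and $\sigma$ assigns values to the remaining positions. A *program* is a column learner whose labels and random string have been fixed.

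**Lemma 4.2.** *Let $k\ge1$ and $C\ge2$ be integers, and put $\zeta=1/(8k^2)$. There is $\beta\ge2^{-O_k(C^2\log C)}$ with the following property. For every finite $\Sigma$, every $n\ge1/\beta$, and every program on $\Sigma^n$ with at most $Cn$ reads and memory $S\le\beta n$, there are pairwise disjoint $k$-boxes of total density at least $\beta$ such that, on each of them, the output is constant and*
$$|P_a|\ge\beta n,\qquad \mathrm{dens}(Y_a)\ge e^{-\zeta|P_a|}\qquad(a\in[k]).$$

Random sets of time segments and the isolation of one dominant access count are ideas from [2, 7].

*Proof.* Let $D=2C+2$, $\alpha=\alpha_0/D^2$, and $w=96k^2D\alpha$. Choose $\alpha_0>0$, depending only on $k$, so small that for every $D$,
$$w\le1\qquad\text{and}\qquad kw\ln(36ek^D/w)\le\zeta/4.\tag{1}$$
Put
$$\rho=\frac{\alpha^{2D^2}}{4D},\qquad r=\Big\lceil\frac{6kD^2}{\rho^2}\Big\rceil,\qquad\beta=\frac{\zeta\rho}{8r}.$$
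Prepend a dummy pass, so that every position is read and there are at most $Dn/2$ reads. Since $n\ge r$, we can cut the computation into $r$ segments of at most $Dn/r$ reads each. The *transcript* of an input is the sequence of states at the ends of the segments. The *trace* of a position is the set of segments that read it.

*Step 1: One trace size dominates.* Fix an input, and let $n_t$ be the number of positions whose trace has size $t$. Since $\sum_t tn_t\le Dn/2$, some $t\in[D]$ has $n_t\ge n/(2D)$.

For $u\ge1$, let $t(u)$ be the least $t$ maximizing $n_t\alpha^{ut}$. It is nonincreasing in $u$, and it lies in $[D]$ because $\alpha<1/(2D)$. Among $u=1,3,\dots,2D+1$, two consecutive values therefore have the same maximizer. So there are an even $u\le2D$ and a $t\in[D]$ with $t(u-1)=t(u+1)=t$.

Put $q=\alpha^u$ and $\mu=n_tq^t$. Using maximality at $u-1$ for $t'>t$, and at $u+1$ for $t'<t$, we get
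$$n_{t'}q^{t'}\le\alpha^{|t'-t|}\mu\quad\text{for all }t'.\tag{2}$$
In particular, $\mu\ge nq^D/(2D)\ge2\rho n$.

*Step 2: Colouring the segments.* Independently give each segment colour $a$ with probability $q$ for each $a\in[k]$, and leave it uncoloured otherwise. Define the following sets of positions:

- $U$: those read by no uncoloured segment;
- $A_a$: those read by some segment of colour $a$;
- $F_a$: those read only by segments of colour $a$;
- $G_a$: those in $U$ read by exactly $t$ segments of colour $a$.

Let $P_a=F_a\cap G_a$ and $W=\bigcup_a(F_a\triangle G_a)\subseteq U$. The sets $P_a$ are pairwise disjoint. By (2) and $w\le1$,
$$\mathbb E|P_a|=\mu,\qquad \mathbb E|U|=\sum_{t'}n_{t'}(kq)^{t'}\le3k^D\mu,\qquad \mathbb E|F_a\setminus G_a|\le4\alpha\mu,$$
$$\mathbb E|G_a\setminus F_a|\le\sum_{j\ge1}n_{t+j}\binom{t+j}{j}q^t(kq)^j\le\mu\sum_{j\ge1}\big((t+1)k\alpha\big)^j\le4Dk\alpha\mu .$$
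Hence $\mathbb E|W|\le8k^2D\alpha\mu=w\mu/12$.

Positions with disjoint traces enter $P_a$ independently, and a trace of size $t$ meets the traces of at most $D^2n/r$ positions. So $\mathrm{Var}\,|P_a|\le D^2n^2/r$, and Chebyshev's inequality gives $\Pr[|P_a|<\mu/2]\le1/(6k)$. By Markov's inequality, each of the events $|U|>18k^D\mu$ and $|W|>w\mu/2$ has probability at most $1/6$. Thus, with probability at least $1/2$,
$$|P_a|\ge\rho n,\qquad|U|\le36k^D|P_a|,\qquad|W|\le w|P_a|\qquad(a\in[k]).\tag{3}$$

There are at most $D^2$ pairs $(u,t)$. By averaging, we can fix one value of $t$ and one colouring such that (3) holds for a fraction at least $1/(2D^2)$ of all inputs. Call these inputs *good*.

*Step 3: A partition into boxes.* The *type* of an input consists of its transcript, the set $U$, the sets $G_a$, and the sets $G_a\cap A_b$ for $a\ne b$. The type determines $P_a=G_a\setminus\bigcup_{b\ne a}A_b$. Call two inputs equivalent if they have the same type and agree outside $P_1\cup\dots\cup P_k$.

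Let $x^1,\dots,x^k$ be equivalent. Let $x$ agree with $x^a$ on $P_a$ for each $a$, and with all of them elsewhere. On input $x^a$, a segment of colour $a$ reads no position of $P_b$ for $b\ne a$. Uncoloured segments read no position of any $P_b$.

By induction over the segments, those of colour $a$ behave on $x$ as on $x^a$, and the uncoloured ones behave as on $x^1$. So $x$ has the same transcript and the same $U$, and its sets $G_a$ and $A_a$ are those of $x^a$. It therefore has the same type. Hence every equivalence class is a $k$-box, and the output is constant on it.

*Step 4: Few good inputs lie in thin boxes.* Call a box *$a$-thin* if $\mathrm{dens}(Y_a)<e^{-\zeta|P_a|}$. Fix $a$ and a transcript $\pi$. Run all segments that do not have colour $a$, each from the state prescribed by $\pi$. This defines a decision tree, whose leaves partition $\Sigma^n$ into subcubes.

Fix a leaf containing a good input with transcript $\pi$. All inputs of this leaf with transcript $\pi$ share the sets $U$ and $F_a$, and the sets $A_b,G_b$ for $b\ne a$. The free coordinates of the leaf are exactly $F_a$. Put $\varphi=|F_a|$. For the good ones among these inputs, (3) gives $\rho n\le|P_a|\le\varphi\le2|P_a|$.

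The type of such an input is determined by the $k$ sets $F_a\triangle G_a$ and $G_b\cap A_a$, $b\ne a$. All of them lie in $W$, so they are subsets of $U$ of size at most $w\varphi$. By (1) and (3), the number of possible types is at most
$$(36ek^D/w)^{kw\varphi}\le e^{\zeta\varphi/4}.$$

Fix one of these types, and split the leaf further by fixing the coordinates in $F_a\setminus P_a$. In each resulting subcube, the inputs of this type, if there are any, lie in a single box and make up a fraction $\mathrm{dens}(Y_a)$ of the subcube. If the box is $a$-thin, this fraction is below $e^{-\zeta\varphi/2}$. Therefore the good inputs with transcript $\pi$ that lie in $a$-thin boxes make up a fraction at most $e^{-\zeta\rho n/4}$ of the leaf.

Summing over leaves, transcripts, and $a$, the good inputs in thin boxes have density at most
$$k\,2^{rS}e^{-\zeta\rho n/4}\le k\,e^{-r\beta n}\le k/r\le1/(6D^2).$$
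The boxes that contain a good input and are not thin for any $a$ thus have total density at least $1/(3D^2)\ge\beta$. They satisfy $|P_a|\ge\rho n\ge\beta n$. □

## 5 Analysis of Column Learners

### 5.1 SWEEP Finds Every Variable That Can Be Found in $p$ Passes

**Theorem 5.1.** *Let $J_1<\dots<J_d$ and $m=\lceil2^{2d+1}\ln(2^{d+1}n/\delta)\rceil$. Then SWEEP uses memory $O(\log(n/\delta))$ and, with probability at least $1-\delta$, outputs $\{J_a\mid a\in\mathrm{sw}_p(g)\}$.*

*Proof.* For $i\notin I$, the expectation of $\mathrm{bias}(y\oplus X_I\oplus X_i)$ is $-2\hat f(I\cup\{i\})$. This is either zero or at least $2\gamma$ in absolute value. Call the sample *accurate* if the deviation from the expectation is less than $\gamma$ for all $I\subseteq\mathrm{rel}(f)$ and $i\notin I$. By Fact 2.1, this fails with probability at most $2^{d+1}ne^{-\gamma^2m/2}\le\delta$. On an accurate sample, TEST adds a variable exactly when it is relevant and visible from the current set. So SWEEP follows Definition 2.2. □

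We now show that no other variable can be found. Let $N=\lfloor n/d\rfloor$ and $B_a=\{(a-1)N+1,\dots,aN\}$.

**Theorem 5.2.** *Choose $J_a\in B_a$ uniformly and independently, and let $a^*\notin\mathrm{sw}_p(g)$. For every sample size, a $p$-pass learner with memory $S$ that outputs at most $\lambda$ indices includes $J_{a^*}$ with probability at most*
$$\frac{2\lambda+7d^2pS}{N}.$$

*Proof.* Condition on $y$, the random string, and the columns outside the blocks $B_a$. Then $J$ remains uniform and independent of $Z=(Z_1,\dots,Z_d)$. Given $J$ and $Z$, the other columns in the blocks are independent and uniform.

Cut the computation into $pd$ *turns*, where turn $t$ processes block $B_{a(t)}$. Let $\pi_t$ be the state after turn $t$. For a sequence $\pi$ of states, let $Y_a^t\subseteq\Sigma^{B_a}$ be the set of contents of block $a$ that lead from $\pi_{t'-1}$ to $\pi_{t'}$ in all turns $t'\le t$ with $a(t')=a$. Let $\phi_a^t=\mathrm{dens}(Y_a^t)$, and let $\phi_a^t(j,z)$ be the density of $Y_a^t$ among the contents with entry $z$ at position $j$. The joint law of $(J,Z,\pi)$ is
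$$P(j,z,\pi)=\Pr[J=j,Z=z]\prod_{a}\phi_a^{pd}(j_a,z_a).$$

We compare $P$ with a law $Q$ under which a relevant column has no effect until it is read while visible. Call turn $t$ *blind* if $a(t)\notin R_t$. The blind turns of $a$ precede its other turns. Let $\tau_a$ be the last of them, or $0$ if there is none.

Under $Q$, draw $(J,Z)$ as before. In turn $t$, with $a=a(t)$, draw $\pi_t$ with probability
$$\frac{\phi_a^t}{\phi_a^{t-1}}\quad\text{if the turn is blind},\qquad\frac{\phi_a^t(J_a,Z_a)}{\phi_a^{t-1}(J_a,Z_a)}\quad\text{otherwise}.$$
These are probability distributions because the possible values of $\pi_t$ partition $Y_a^{t-1}$. If a denominator vanishes, use a fixed default state. The products telescope and give
$$P=Q\cdot\prod_a u_a^2,\qquad\text{where }u_a^2=\psi_{Y_a^{\tau_a}}(J_a,Z_a).\tag{4}$$
Here $P$ vanishes wherever $Q$ does. A default state is needed only if some $u_a=0$, and then both sides of (4) are zero.

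We claim that
$$\mathbb E_Q u_a^2=1\qquad\text{and}\qquad \eta_a:=\mathbb E_Q(u_a-1)^2\le pS\ln2/N.\tag{5}$$
This is trivial if $\tau_a=0$, so let $\tau=\tau_a>0$. Under $Q$, the states $\pi_1,\dots,\pi_\tau$ depend on $(J,Z)$ only through the pairs $(J_b,Z_b)$ with $b\in R_\tau$. Since turn $\tau$ is blind, $a$ is not visible from $R_\tau=R_{\tau-1}$. By Lemma 2.1, $(J_a,Z_a)$ is uniform on $B_a\times\Sigma$ and independent of $\pi_1,\dots,\pi_\tau$.

Fact 2.2 now gives $\mathbb E_Qu_a^2=1$ and $\eta_a\le\mathbb E_Q\ln(1/\phi_a^\tau)/N$. Moreover, $\phi_a^\tau$ is the product of the conditional probabilities $Q(\pi_t\mid\pi_1,\dots,\pi_{t-1})$ over the blind turns of $a$. Hence $\mathbb E_Q\ln(1/\phi_a^\tau)$ is a sum of at most $p$ conditional entropies, each at most $S\ln2$. This proves (5).

The $u_a$ need not be independent. We use that for all nonnegative reals,
$$\prod_au_a\ge1+\sum_a(u_a-1)-2d\sum_a(u_a-1)^2.\tag{6}$$
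To see this, put $\sigma=\sum_a|u_a-1|$, so that $d\sum_a(u_a-1)^2\ge\sigma^2$. If $\sigma\ge1$, the right side is at most $1+\sigma-2\sigma^2\le0$. If $\sigma<1$, the terms of degree at least two in $\prod_a(1+(u_a-1))$ have total absolute value at most $e^\sigma-1-\sigma\le\sigma^2$.

By (5), $\mathbb E_Q(u_a-1)=-\eta_a/2$. Together with (4) and (6), this gives
$$\sum\big(\sqrt P-\sqrt Q\big)^2=2-2\,\mathbb E_Q\prod_au_a\le(4d+1)\sum_a\eta_a\le\frac{3.5\,d^2pS}{N}.$$
All turns of $a^*$ are blind. So under $Q$ the output is independent of $J_{a^*}$ and contains it with probability at most $\lambda/N$. Summing the pointwise inequality $P\le2Q+2(\sqrt P-\sqrt Q)^2$ over this event proves the theorem. □

**Corollary 5.1.** *Fix $g$ and $p$. If $\mathrm{depth}(g)\le p$, then a $p$-pass learner with memory $O(\log n)$ succeeds on every placement with probability $1-o(1)$. Otherwise, every $p$-pass learner with memory $S$ succeeds on some placement with probability only $O((pS+1)/n)$.*

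*Proof.* The first claim follows from Theorem 5.1 and $\mathrm{sw}_p(g)\supseteq L_p$. For the second, renumber the variables so that $\mathrm{sw}_p(g)=L_p\ne[d]$, and apply Theorem 5.2 with $\lambda=d$. □

### 5.2 INDEX Succeeds for All Functions of Finite Depth

By Corollary 5.1, the function of Example 2.1 needs $h$ full passes. With random access, the cost no longer depends on the depth to first order.

**Theorem 5.3.** *Let $\mathrm{depth}(g)<\infty$, let $c=2^{-2d-5}$, and let $n$ be sufficiently large. On every placement, INDEX succeeds with probability at least $1-n^{-c}$, using $O(\log n)$ examples, at most $n+n^{1-c}$ reads, and memory $n^{1-c}$.*

*Proof.* Take $m$ as in Theorem 5.1 with $\delta=1/n$. One table occupies $O((s+K)\log n)$ bits, and the keys of one interval occupy $b\ell$ bits. The total memory is $O(n^{1-2c}\log^2n+n^{1/2+2c}\log^3n)\le n^{1-c}$.

Put $\eta=e^{-\gamma^2\ell/2}\le n^{-8c}$. For each $a\in L_p\setminus L_{p-1}$, fix $I_a\subseteq L_{p-1}$ with $\hat g(I_a\cup\{a\})\ne0$. With probability $1-O(n^{-8c})$, the sample has the following three properties.

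1. It is accurate.
2. No key occurs more than $\Lambda$ times in any interval. Indeed, a given key occurs at $j$ or more irrelevant positions of a given interval with probability at most $\binom bjb^{-j}\le1/j!$. Take $j=\lceil\log_2n\rceil$ and a union bound over the at most $2n$ pairs of a key and an interval.
3. For every $a$, the key of $J_a$ is a candidate for $\{J_i\mid i\in I_a\}$. By Fact 2.1, this fails with probability at most $d\eta$.

Fix such a sample, and ignore the limit on reads for the moment. By Lemma 4.1(b), with probability at least $1-d/n$, every $J_a$ is read by LOOKUP$(\kappa(J_a))$ in some table. By accuracy, $R\subseteq\mathrm{rel}(f)$ at all times. By property 3 and induction, $R$ contains $\{J_a\mid a\in L_p\}$ after round $p$. Hence $R=\mathrm{rel}(f)$ after $d$ rounds.

Every string looked up is a candidate for $\mathrm{rel}(f)$. These candidates do not depend on the tables, and by Fact 2.1 there are at most $2^{d+1}\eta b$ of them. By Lemma 4.1(a), the expected number of reads in line 3 is at most
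$$d\cdot\lceil n/b\rceil\cdot\lceil8\Lambda\ln n\rceil\cdot2^{d+1}\eta b\cdot2K^2=O(n^{1-4c}\log^2n).$$
Line 2 makes at most $n+b$ reads. By Markov's inequality, the algorithm stops early with probability $O(n^{-3c}\log^2n)$. The total error is $o(n^{-c})$. □

The leading term $n$ is optimal. Take a random placement and replace one relevant column by a fresh uniform one. A learner with $(1-\varepsilon)n$ reads and $d$ outputs then neither reads nor outputs its position with probability at least $\varepsilon-o(1)$. In that case it behaves identically on the true sample, and fails.

### 5.3 Linearly Many Reads Do Not Suffice for Any Function of Infinite Depth

**Theorem 5.4.** *Let $\mathrm{depth}(g)=\infty$ and let $C\ge2$ be an integer. There is $\varepsilon\ge2^{-O(C^2\log C)}$ such that the following holds for all $n\ge1/\varepsilon$ and every sample size. On a uniformly random placement, every column learner with at most $Cn$ reads, memory at most $\varepsilon n$, and at most $\varepsilon n$ output indices misses a relevant variable with probability at least $\varepsilon$.*

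*Proof.* Renumber the variables so that $[d]\setminus L_d=[k]$, where $k\ge1$. None of these variables is visible from $L_d$. Take $\beta$ from Lemma 4.2 for the parameters $k$ and $2C$, and put $\varepsilon=\beta^{d+1}/(8d)$.

Condition on $y$, the random string, and $(J_a,Z_a)$ for all $a\in L_d$. What remains is a program on $n'=n-|L_d|\ge n/2$ columns. Its input has uniformly random distinct positions $J_1,\dots,J_k$ carrying $Z_1,\dots,Z_k$, and all other columns are independent and uniform. The tuple $(Z_1,\dots,Z_k)$ is independent of the positions. By Lemma 2.1, each of its components is uniform.

The program satisfies the hypotheses of Lemma 4.2. Let $\mathcal B$ be one of the resulting boxes, and let $O$ be the output on it. For $j\in P_1\times\dots\times P_k$, the product structure gives
$$\Pr[X\in\mathcal B\mid J=j,\ Z=z]=\mathrm{dens}(\mathcal B)\prod_a\psi_{Y_a}(j_a,z_a).$$
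Furthermore,
$$\mathbf 1_{j_1\notin O}\prod_a\psi_{Y_a}(j_a,z_a)\ \ge\ 1-\mathbf 1_{j_1\in O}-\sum_a\big(1-\psi_{Y_a}(j_a,z_a)\big)_+ .$$

Average this inequality over uniform $j\in P_1\times\dots\times P_k$ and over the law of $Z$. Each term on the right involves only one component. By Fact 2.2, each term of the sum has mean at most $\sqrt{\zeta/2}=1/(4k)$. Also $|O|/|P_1|\le1/4$. So the left side has mean at least $1/2$.

The positions fall into $P_1\times\dots\times P_k$ with probability at least $\beta^k$. Therefore
$$\Pr[X\in\mathcal B\text{ and }J_1\text{ is not output}]\ge\tfrac12\beta^k\,\mathrm{dens}(\mathcal B).$$
The boxes are disjoint, so summing over them gives an error probability of at least $\beta^{k+1}/2\ge\varepsilon$. □

**Corollary 5.2.** *For every $g$, the following statements are equivalent.*

*(a) $g$ has finite depth.*

*(b) Some column learner with $O(n)$ reads and memory $o(n)$ has error $o(1)$ on all placements.*

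*(c) For some $c>0$, some column learner with $n+n^{1-c}$ reads and memory $n^{1-c}$ has error at most $n^{-c}$ on all placements, for all large $n$.*

*If these statements fail, then for every fixed $c>0$, memory $n^{1-c}$ and error $n^{-c}$ require $\Omega(n\sqrt{\log n/\log\log n})$ reads.*

*Proof.* Theorem 5.3 shows that (a) implies (c), and (c) clearly implies (b). Outputs with more than $d$ indices are wrong and may be replaced by $\emptyset$, so Theorem 5.4 shows that (b) implies (a). For the last claim, Theorem 5.4 excludes $Cn$ reads whenever $\varepsilon>n^{-c}$. Hence $C^2\log C=\Omega(\log n)$. □

## 6 Concluding Remarks

### 6.1 Other Weighting Schemes

Arpe and Reischuk [5, Section 6.3] ask whether weighting pairs of examples by their Hamming distance, as proposed in [4], enlarges the class that GREEDY learns. All these distances can be computed in one pass and stored in $O(m^2\log n)$ bits. By Corollary 5.1, for $m=o(\sqrt{n/\log n})$, every such weighting fails with probability $1-o(1)$ on some placement of each function of infinite depth. The same holds for weights derived from any other summary that can be computed in constantly many passes with $o(n)$ bits.

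### 6.2 Open Problems

For sequential passes we have shown that the success probability tends to zero. For random access, Theorem 5.4 shows only that the error does not tend to zero. We do not know whether $O(n)$ reads and $o(n)$ bits can achieve success probability $1/2$ for some function of infinite depth.

INDEX needs polynomially many bits of memory, whereas SWEEP needs only logarithmically many. It remains open whether a random-access learner with polylogarithmic memory and vanishing error must make $(\mathrm{depth}(g)-o(1))\,n$ reads.
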